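# Wireless Compressive Sensing at the Gaussian Threshold: Matching Sparse Transmissions to a Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center recovers a fixed signal by convex minimization from noiseless superpositions sent by $N$ sensors over independent, known Rayleigh fading channels. Sensor $j$ is active in each slot with probability $\gamma_j$. With dense Gaussian projections, the number of slots needed is the statistical dimension $\delta$ of the descent cone. We bound the distance between the sparse and Gaussian thresholds for every convex cone and every choice of the $\gamma_j$. Apart from $\delta$, the bound depends on the cone only through the mean projection $\boldsymbol\mu$ of a Gaussian vector onto it. If the received powers are equal and $\delta\ge C\varepsilon^{-2}\log N$, then the rule $\gamma_j=\min\{1,(\mu_j^2+C\varepsilon^{-2}\log N)/\delta\}$ gives recovery from $\lceil(1+\varepsilon)\delta\rceil$ slots with high probability. It uses $O(\varepsilon^{-2}\log N)$ transmissions per sensor on average. This rule depends on the cone, but for $l_1$ recovery in the Haar basis a common probability does as well. For certain other bases, in a polynomial range of parameters, we show that the term $\mu_j^2$ is necessary. The threshold bounds extend to matrices with independent, symmetric, sub-exponential entries.

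## I. Introduction

A sensor network can compute a random projection over the air. The sensors scale their readings and transmit together, and a fusion center receives the sum [1]. Each projection occupies one slot of a multiple access channel (MAC). Sparse projections save energy by keeping most sensors silent in each slot [2].

Wimalajeewa and Varshney [3] studied this scheme under nonidentical fading. They asked how many slots are needed for *nonuniform* recovery, that is, recovery of one fixed signal, and how often each sensor should transmit. Their formulation allows any sparsifying basis. Their analysis treats the canonical basis and gives the scaling $k\log N/\sqrt\gamma$ for sparsity $k$, identical channels and a common probability $\gamma$.

The natural benchmark is the dense Gaussian matrix. For any convex regularizer, its recovery threshold is the statistical dimension $\delta$ of the descent cone [4]–[6]. The same $l_1$ threshold holds for wide classes of matrices when $k$ is proportional to $N$ [7], [8]. The closest general result is that of Oymak and Tropp [9], who cover all convex cones. Their error term is $o(N)$, and their regularity parameters are fixed, so a constant fraction of the sensors is active. Bourgain, Dirksen and Nelson [10] treat very sparse matrices and general sets, but lose powers of $\log N$ in the number of measurements. Other results for sparse matrices concern canonical sparsity [11], [12] or linear subspaces [13], [14].

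Our goal is to find transmission probabilities that attain the Gaussian threshold, including its leading constant, with logarithmically many transmissions per sensor. We allow any convex cone, and $\delta$ may be much smaller than $N$. The main results are as follows.

- Theorem 1 gives nonasymptotic conditions for success and for failure. Their distance from $\delta$ is controlled, sensor by sensor, by a vector $\boldsymbol\mu$ that we call the axis of the cone.
- With equal received powers, every cone with $\delta\ge C\varepsilon^{-2}\log N$ admits a design with $\lceil(1+\varepsilon)\delta\rceil$ slots and $O(\varepsilon^{-2}N\log N)$ expected transmissions in total (Corollary 1). The design uses the axis.
- For $l_1$ recovery in an orthonormal basis, the axis is known up to a scalar. This gives signal-independent designs, including one of logarithmic cost for Haar wavelets (Corollary 2).
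- For explicit bases and a polynomial range of parameters, the dependence on the axis is optimal up to a constant factor (Theorem 2).

The axis plays a role similar to the peak-to-total energy ratio in [2], [3]. Our design is analogous to leverage score sparsification for subspaces [15], although the axis of a subspace is zero.

Section II formulates the problem. Section III states the guarantees under fading, and Section IV extends them to general sub-exponential matrices. Section V concludes. Proofs are in the appendices.

### A. Notation

The symbols $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. The vector $\mathbf g$ is standard Gaussian in $\mathbb R^N$, and $\Pi_{\mathcal C}$ is the Euclidean projection onto $\mathcal C$. We write $a_+=\max\{a,0\}$ and $\mathbb E[Y;\mathcal A]=\mathbb E[Y1_{\mathcal A}]$. Logarithms are natural.

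## II. Problem Formulation

### A. Observation model

We use the noiseless model of [3]. In slot $i$, sensor $j$ sends $a_{ij}x_j$. The coefficient $a_{ij}$ is drawn from $\mathcal N(0,\sigma_j^2)$ with probability $\gamma_j\in(0,1]$, and is zero otherwise. The channel gain is $h_{ij}\sim\mathrm{Rayleigh}(\nu_j)$. All these variables are independent. After $M$ slots the fusion center has

$$\mathbf y=\mathbf B\mathbf x,\qquad B_{ij}=h_{ij}a_{ij}.$$

It knows $\mathbf B$ and, for a convex function $f:\mathbb R^N\to\mathbb R$, solves

$$\min_{\mathbf x'} f(\mathbf x')\quad\text{subject to}\quad \mathbf B\mathbf x'=\mathbf y. \tag{1}$$

Recovery *succeeds* if $\mathbf x$ is the unique solution. This happens exactly when $\ker\mathbf B$ meets the descent cone

$$\mathcal D=\{\mathbf u: f(\mathbf x+t\mathbf u)\le f(\mathbf x)\text{ for some }t>0\}$$

only at the origin [5]. We assume $\mathcal D\neq\{0\}$.

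### B. Statistics of $\mathbf B$

A nonzero entry of column $j$ is Laplacian with scale $\sigma_j\nu_j$ [3, Proposition 1]. Write

$$\mathbf B=\tilde{\mathbf B}\boldsymbol\Lambda,\qquad \boldsymbol\Lambda=\mathrm{diag}\big(\sqrt{2\gamma_j}\,\sigma_j\nu_j\big).$$

The entries of $\tilde{\mathbf B}$ are independent and symmetric with unit variance. With $K_j=4/\sqrt{\gamma_j}$, direct integration gives

$$\mathbb E\big[\tilde B_{ij}^2e^{|\tilde B_{ij}|/K_j}\big]=\Big(1-\frac1{4\sqrt2}\Big)^{-3}<2. \tag{2}$$

We say that the *received powers are equal* if $\boldsymbol\Lambda$ is a multiple of the identity. For any $\gamma_j$, this can be arranged through the $\sigma_j$. It also holds under the rule of [3], which takes equal $\sigma_j$ and $\gamma_j\propto\nu_j^{-2}$.

## III. Nonuniform Recovery Guarantees with Independent Channel Fading

**Definition 1.** The *statistical dimension* [6] and the *axis* of a closed convex cone $\mathcal C$ are

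$$\delta=\mathbb E\|\Pi_{\mathcal C}(\mathbf g)\|_2^2,\qquad \boldsymbol\mu=\mathbb E\,\Pi_{\mathcal C}(\mathbf g).$$

Jensen's inequality gives $\|\boldsymbol\mu\|_2^2\le\delta\le N$.

### A. The recovery threshold

**Theorem 1.** Let $\delta$ and $\boldsymbol\mu$ be those of the closure of $\boldsymbol\Lambda\mathcal D$. Let $\gamma_{\min}=\min_j\gamma_j$ and $L\ge\log(4N/\gamma_{\min})$, and put

$$\Delta=\sqrt{\frac{L}{\gamma_{\min}}}\left(\sqrt\delta+\max_j\frac{|\mu_j|}{\sqrt{\gamma_j}}+\sqrt{\frac L{\gamma_{\min}}}\right). \tag{3}$$

1. If $M\ge\delta+C\Delta$, then (1) succeeds with probability at least $1-e^{-L}$.
2. If $M\le\delta-C\Delta-CL^2\Delta^2/\delta$, then (1) fails with probability at least $1-e^{-L}$.

*Proof.* See Appendix E.

When $L\Delta=o(\delta)$, the threshold is $(1+o(1))\delta$. To first order it then depends on the channels and the design only through the received powers. If these are equal, it is the dense Gaussian threshold of (1), and the spread of the $\nu_j$ does not affect the leading term.

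### B. Probabilities of transmission and the axis of the cone

A coordinate of the axis can be as large as a constant times $\sqrt\delta$. With a common probability, (3) then calls for about $\sqrt{\delta\log N}$ transmissions from every sensor. Since $\sum_j\mu_j^2\le\delta$, however, only a few coordinates can be large. It is enough to let those sensors transmit more often.

**Corollary 1.** There is an absolute constant $C_*$ with the following property. Let the received powers be equal, $N\ge4$, $0<\varepsilon\le1$ and $\delta\ge C_*\varepsilon^{-2}\log N$. Choose any $\rho_j\ge\mu_j^2/\delta$ and set

$$\gamma_j=\min\Big\{1,\ \frac{C_*\log N}{\varepsilon^2\delta}+\rho_j\Big\}. \tag{4}$$

Then $M=\lceil(1+\varepsilon)\delta\rceil$ slots give recovery with probability at least $1-N^{-3}$. The expected total number of transmissions is at most

$$3C_*\varepsilon^{-2}N\log N+3\delta\sum_j\rho_j .$$

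For $\rho_j=\mu_j^2/\delta$, this is $O(\varepsilon^{-2}\log N)$ per sensor on average.

*Proof.* See Appendix E.

With the last choice, the terms $\rho_j$ add at most one expected transmission per slot to the whole network. That choice depends on the cone, and hence in general on the signal. One design serves a family of cones of equal statistical dimension whenever $\rho_j$ bounds $\mu_j^2/\delta$ over the family.

### C. Nonuniform recovery in an orthonormal basis

Let $\mathbf x=\boldsymbol\Phi\mathbf c$, where $\boldsymbol\Phi$ is orthogonal and $\mathbf c$ has $k$ nonzero entries, $1\le k\le N/2$. Take $f(\mathbf x)=\|\boldsymbol\Phi^T\mathbf x\|_1$. The statistical dimension of $\mathcal D$ depends only on $k$ and $N$, and is at most $Ck\log(eN/k)$ [5], [6]. Define

$$\mathbf w=\boldsymbol\Phi\,\mathrm{sgn}(\mathbf c).$$

**Corollary 2.** Let the received powers be equal, $N\ge4$ and $0<\varepsilon\le1$. Then $\mu_j^2/\delta\le w_j^2/k$ for all $j$. Suppose also that $\gamma_j\ge\gamma\ge1/N$ for all $j$. Each of the following holds with probability at least $1-N^{-3}$.

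1. Recovery succeeds if
$$M\ge(1+\varepsilon)\delta+C\big(\varepsilon^{-1}+\|\mathbf w\|_\infty\big)\frac{\log N}{\gamma}. \tag{5}$$
2. Recovery fails if $M\le(1-\varepsilon)\delta$ and $\gamma\delta\ge C\varepsilon^{-2}(\log N+\|\mathbf w\|_\infty)\log^2N$.

*Proof.* See Appendix E.

Table I lists the consequences of (5) for a common probability. Its last column applies whenever the corresponding $\gamma$ is at most one.

**Table I.** Expected transmissions per sensor that suffice for $M=\lceil(1+2\varepsilon)\delta\rceil$, with $\varepsilon$ fixed.

| Basis and signs | Bound on $\lVert\mathbf w\rVert_\infty$ | Transmissions |
|---|---|---|
| Canonical, any signs | $1$ | $O(\log N)$ |
| Haar wavelets, any signs | $1+\sqrt2$ | $O(\log N)$ |
| Entries $O(N^{-1/2})$, any signs | $O(k/\sqrt N)$ | $O((1+k/\sqrt N)\log N)$ |
| Any basis, independent uniform signs | $2\sqrt{\log N}$, with probability $\ge1-2/N$ | $O(\log^{3/2}N)$ |
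| Any basis, any signs | $\sqrt k$ | $O(\sqrt k\log N)$ |

For a known basis, (4) also gives a signal-independent design with unequal probabilities. Take $k\rho_j$ to be the square of the sum of the $k$ largest magnitudes in row $j$ of $\boldsymbol\Phi$.

### D. Necessity of the dependence on the axis

Let $k\le N/2$, and let $\mathbf w$ be any vector supported on the first $k$ coordinates with $\|\mathbf w\|_2^2=k$. Choose an orthogonal $k\times k$ matrix $\mathbf O$ that maps the all-ones vector to $(w_1,\dots,w_k)^T$. Put $\boldsymbol\Phi=\mathbf O\oplus\mathbf I_{N-k}$. Let $\mathbf c$ be positive on the first $k$ coordinates and zero elsewhere, so that $\boldsymbol\Phi\,\mathrm{sgn}(\mathbf c)=\mathbf w$.

**Theorem 2.** In this setting, let the received powers be equal and let $\gamma_l=\gamma$ for all $l>k$. If $N\ge C$ and $1\le M\le\gamma N^{3/4}$, then for every $j$ with $w_j\ne0$,

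$$\Pr(\text{success})\le\frac{8M\sqrt{\gamma\gamma_j}}{|w_j|\log N}+\frac1N .$$

*Proof.* See Appendix F.

Here $|\mu_j|\le C|w_j|\sqrt{\log N}$. Thus, when $\gamma=\gamma_{\min}$ and $L=3\log N$, the middle term of (3) is necessary up to a constant in this range, for every profile $\mathbf w$. There are two consequences.

- With a common probability and $\mathbf w=\sqrt k\,\mathbf e_1$, each sensor must transmit order $\sqrt k\log N$ times. This matches the last row of Table I.
- Suppose $k\le N^{1/3}$, the sensors $l>k$ use the base probability in (4), and $M=\lceil(1+\varepsilon)\delta\rceil$. Then success with probability $1/2$ requires $\gamma_j\ge c\varepsilon^2\mu_j^2/\delta$. The square law in (4) is therefore needed for these bases.

The obstruction is a kernel vector made of a spike and a light tail. Such vectors also appear in [16].

## IV. Nonuniform Recovery Guarantees with General Sub-exponential Matrices

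Theorem 1 uses the fading law only through symmetry and (2).

**Theorem 3.** Let $\mathbf B\in\mathbb R^{M\times N}$ have independent symmetric entries of unit variance, with

$$\mathbb E\big[B_{ij}^2e^{|B_{ij}|/K_j}\big]\le2,\qquad K_j\ge2.$$

Let $\mathcal C\ne\{0\}$ be a closed convex cone with statistical dimension $\delta$ and axis $\boldsymbol\mu$. Put $K=\max_jK_j$, let $L\ge\log(NK)$, and define

$$\Delta=K\sqrt L\,\Big(\sqrt\delta+\max_jK_j|\mu_j|+K\sqrt L\Big).$$

1. If $M\ge\delta+C\Delta$, then $\mathcal C\cap\ker\mathbf B=\{0\}$ with probability at least $1-e^{-L}$.
2. If $M\le\delta-C\Delta-CL^2\Delta^2/\delta$, then $\mathcal C\cap\ker\mathbf B\ne\{0\}$ with probability at least $1-e^{-L}$.

*Proof.* See Appendices A–D.

The proof cuts the cone by one row $\mathbf b$ at a time, in the spirit of the cavity method, and follows a Gaussian width $W$ of what remains. The loss in width is an exact integral along the line $\mathbf g+t\mathbf b$. We regard this vector as a weak observation of $\mathbf b$, as in the low signal-to-noise expansions of [17]. The posterior of $\mathbf b$ is close to its prior shifted by $t(\mathbf g+t\mathbf b)$, and this makes each row lower $W^2$ by about one.

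The width is measured in an interpolation norm of the kind used in [18]. That norm is fixed at the start, so we never need the axis of the cones produced along the way.

## V. Conclusion

For noiseless recovery of a fixed signal with known channels, the axis of the descent cone provides a rule for how often each sensor should transmit. With equal received powers and $\delta\ge C\varepsilon^{-2}\log N$, the rule comes within a factor $1+\varepsilon$ of the Gaussian threshold at logarithmic average cost, for every convex regularizer.

Our necessity result concerns specific bases, and we do not claim that the rule is necessary for each individual cone. The failure bound also needs more logarithmic factors than the success bound. Closing that gap and treating receiver noise remain open.

## Appendix A
### Preliminary estimates

Appendices A–D use the hypotheses of Theorem 3. We drop boldface and write $\Pi=\Pi_{\mathcal C}$. Replacing $L$ by $\max\{L,L_0\}$ changes $\Delta$ by a bounded factor, so we may assume that $L$ exceeds any fixed constant.

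We use two standard facts about an $r$-Lipschitz function $F(g)$ [19]. Its variance is at most $r^2$, and $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2r^2/2}$.

Set

$$R=\sqrt{20L},\qquad \beta=\max\Big\{1,\ \delta^{-1/2}\,\mathbb E\max_jK_j|\Pi(g)_j|\Big\},\qquad H=\beta KR,\qquad r_0=K/\beta .$$

Then $1\le\beta\le K$. Each coordinate of $\Pi$ is 1-Lipschitz, so $\mathbb E\max_jK_j|\Pi(g)_j-\mu_j|\le K\sqrt{2\log 2N}$. Hence

$$H\sqrt\delta+Hr_0+r_0\sqrt\delta+r_0^2\le C\Delta. \tag{6}$$

Define the norm

$$\|v\|_V=\max\Big\{\|v\|_2,\ \max_jK_j|v_j|/\beta\Big\},$$

which satisfies $\|v\|_2\le\|v\|_V\le r_0\|v\|_2$. At $v=\Pi(g)$, both terms of the maximum have mean at most $\sqrt\delta$. Their standard deviations are at most $1$ and $r_0$. Therefore

$$\mathbb E\|\Pi(g)\|_V\le\sqrt\delta+2r_0,\qquad \mathbb E\|\Pi(g)\|_2\ge\sqrt\delta-1. \tag{7}$$

Let $b$ be a row of $B$, independent of $g$. For a sufficiently small absolute constant $c_0$, put

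$$T=\frac{c_0}{KR},\qquad X=X_t=g+tb,\qquad \theta=tKR\le c_0\qquad(0<t\le T).$$

The constants in Lemmas 1–4 do not depend on $c_0$. Write $m_j(x)=\mathbb E[b_j\mid X_j=x]$ and $\eta_j(y)=e^{|y|/4K_j}$. The moment assumption gives $\mathbb Ee^{|b_j|/K_j}\le4$.

**Lemma 1.** If $|x|\le2R$, then $|m_j(x)-tx|\le C\theta t|x|$. Moreover, a variable $\xi$ with the law of $b_j$ given $X_j=x$ can be coupled with a variable $\xi'$ having the law of $b_j$ so that, with $\tilde\xi=\xi-m_j(x)$:

(a) $\mathbb E[\tilde\xi\mid\xi']=\xi'+\zeta(\xi')$, where $\mathbb E\zeta(\xi')=0$ and $|\zeta(y)|\le C\theta(1+|y|)\eta_j(y)$.

(b) $\tilde\xi=\mathbb E[\xi'\mid\xi]+\zeta'$, where $\mathbb E\zeta'=0$ and $\mathbb E\zeta'^2\le C\theta^2$.

(c) $\mathbb E[\tilde\xi^2e^{|\tilde\xi|/2K_j}]\le C$ and $\mathbb E[\tilde\xi^2\eta_j(\xi')]\le C$.

*Proof.* Let $P$ be the law of $b_j$, and omit the index $j$ from $m$ and $\eta$. Since $|tx|\le2\theta/K_j$ and $t\le\theta/K_j$,

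$$\big|e^{\lambda txy-t^2y^2/2}-1\big|\le C\theta\eta(y)\qquad(|\lambda|\le1).$$

The conditional law has density $\ell(y)=e^{txy-t^2y^2/2}/Z$ with respect to $P$. Thus $|Z-1|\le C\theta$ and $|\ell-1|\le C_1\theta\eta$, with $C_1\ge1$. By symmetry of $P$,

$$m(x)=\frac{tx}{2Z}\int y^2\int_{-1}^1e^{\lambda txy-t^2y^2/2}\,d\lambda\,dP(y).$$

This proves the first claim, and also gives $|m|\le C\theta$.

Put $\omega=(1-C_1\theta\eta)_+$. This function is even and at most $\min\{1,\ell\}$. Also $\kappa=\int(1-\omega)\,dP\ge\theta$ and $\ell-\omega\le2C_1\theta\eta$. Let $(\xi,\xi')$ have mass $\omega\,dP$ on the diagonal, plus the product measure $\kappa^{-1}(\ell-\omega)\,dP\otimes(1-\omega)\,dP$. The marginals are correct, and

$$\mathbb E[\xi\mid\xi'=y]=\omega(y)y+(1-\omega(y))\frac m\kappa,\qquad \mathbb E[\xi'\mid\xi=y]=\frac{\omega(y)}{\ell(y)}\,y.$$

The first formula gives (a). For (b), note that $0\le1-\omega/\ell\le C\theta\eta$ and $\ell\le C\eta$. Hence $\mathbb E\zeta'^2\le C\theta^2\int y^2\eta^3\,dP\le C\theta^2$.

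The first bound in (c) follows from $\ell\le C\eta$. In the second, the diagonal part contributes at most $C$, and the product part at most $C\theta^2/\kappa\le C$. ∎

Call $v$ *admissible* if $\|v\|_2\le1$ and $K_j|v_j|\le2\beta$ for all $j$.

**Lemma 2.** Let $\xi_j$ be independent and centered, with $\mathbb E[\xi_j^2e^{|\xi_j|/2K_j}]\le C$. Let $v$ be admissible and $Y=\langle\xi,v\rangle$. Then $\mathbb Ee^{\lambda Y}\le e^{C\lambda^2}$ for $|\lambda|\le1/(4\beta)$, and $\mathbb E[Y^2e^{|Y|/8\beta}]\le C$. In particular,

$$\Pr(|Y|>s/2)\le p(s):=Cs^{-2}e^{-s/16\beta}.$$

*Proof.* Apply $e^y\le1+y+y^2e^{|y|}/2$ to each factor of $\mathbb Ee^{\lambda Y}$. Then use $\cosh y-1\ge cy^2e^{|y|/2}$ with $y=Y/(4\beta)$. ∎

We will use

$$s\,p(s)\le C\sqrt{p(s)},\qquad \int_0^\infty s\sqrt{p(s)}\,ds\le C\beta. \tag{8}$$

**Lemma 3.** Let $q$ be the support function of a compact convex set contained in the Euclidean ball of radius $r$, and let $W=\mathbb Eq(g)$. Suppose $Z$ has independent symmetric coordinates with $\Pr(|Z_j|>ax)\le5e^{-x^2}$ for $0\le x\le R$. Then

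$$\Pr\big(q(Z)>Ca(W+rR)\big)\le6Ne^{-R^2}.$$

*Proof.* The vector $Z'$ with coordinates $Z_j1\{|Z_j|\le aR\}$ differs from $Z$ with probability at most $5Ne^{-R^2}$. Its coordinates satisfy the tail bound for all $x\ge0$. So we can realize it with $|Z_j'|\le a(C+|g_j|)$ and with signs $\epsilon_j=\mathrm{sgn}(g_j)$ independent of its magnitudes.

The contraction principle [19, Section 4.2] says that enlarging the magnitudes attached to independent signs increases the expectation of a convex function $F$. Thus $\mathbb EF(Z')\le\mathbb EF(aC\epsilon+ag)$. Since $\epsilon=\sqrt{\pi/2}\,\mathbb E[g\mid\epsilon]$, convexity gives $\mathbb EF(Z')\le\mathbb EF(C'ag)$. Take $F=e^{\lambda q}$ and apply Gaussian concentration. ∎

## Appendix B
### Cutting a cone by one row

Let $\mathcal K\ne\{0\}$ be a closed convex cone. Let $|\cdot|$ be a norm for which $|u|^2-K^{-2}\|u\|_2^2$ is convex. Define

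$$U=\{u\in\mathcal K:|u|\le1\},\qquad q(x)=\max_{u\in U}\langle x,u\rangle,\qquad W=\mathbb Eq(g),\qquad r=\max_{u\in U}\|u\|_2 .$$

Then $r\le K$, $r\le\sqrt{2\pi}\,W$ and $W\le r\sqrt N$.

Let $u(x)$ be the maximizer if $q(x)>0$, and zero otherwise. In both cases it is a subgradient of $q$ at $x$. If $q(x)>0$, then $|u(x)|=1$.

The function $\langle x,y\rangle-|y|^2/2$ is $K^{-2}$-strongly concave in $y$, and its maximum over $\mathcal K$ is at $q(x)u(x)$. Comparing with $y=q(x)u'$ gives

$$q(x)-\langle x,u'\rangle\ge\frac{q(x)}{2K^2}\|u(x)-u'\|_2^2\qquad(u'\in U). \tag{9}$$

By the minimax theorem, the width of $U\cap b^\perp$ is

$$W^+=\mathbb E_g\inf_{t\in\mathbb R}q(g+tb).$$

Put $\psi_t=(-\langle b,u(X_t)\rangle)_+$. A bar over a quantity means that $b$ is replaced by $-b$, which does not change its law. The map $t\mapsto q(g+tb)$ is convex with subgradient $\langle b,u(X_t)\rangle$. Hence, for every $T'>0$,

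$$q(g)-\min_{|t|\le T'}q(g+tb)=\int_0^{T'}(\psi_t+\bar\psi_t)\,dt. \tag{10}$$

Write $m(X)=(m_j(X_j))_j$ and $\tilde b=b-m(X)$.

**Lemma 4.** For $0<t\le T$ there is an event $G_t$, determined by $X$, with $\Pr(G_t^c)\le Ce^{-19L}$. On it, $\|X\|_\infty\le2R$ and

$$|\langle m(X),u(X)\rangle-tW|\le C_2\,t(\theta W+rR). \tag{11}$$

Moreover,

$$\mathbb E\big[\|u(X)-u(g)\|_2^2;\ q(g)\ge W/2\big]\le C(\theta+e^{-4L})^2. \tag{12}$$

*Proof.* For $|\lambda|\le R$ we have $\mathbb Ee^{\lambda X_j}\le e^{\lambda^2/2+t^2\lambda^2}\le e^{\lambda^2}$. Thus, for $0\le x\le R$,

$$\Pr(|X_j|>2x)\le2e^{-x^2},\qquad \Pr(|tb_j|>\theta x)\le4e^{-Rx}\le4e^{-x^2}.$$

By Lemma 1, Lemma 3 therefore applies with $a=C\theta$ to $\pm tb$ and to $\pm Z$, where $Z=m(X)/t-X$. Since $\langle X,u(X)\rangle=q(X)$,

$$\Big|\tfrac1t\langle m(X),u(X)\rangle-q(g)\Big|\le\max_\pm q(\pm Z)+\max_\pm q(\pm tb).$$

Also $|q(g)-W|\le2rR$ except with probability $2e^{-2R^2}$. This proves the first claim, because $Ne^{-R^2}\le e^{-19L}$.

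Next apply (9) with $x=g$ and $u'=u(X)$. Jensen's inequality gives $\mathbb Eq(g)\le\mathbb Eq(X)$, so

$$\frac1{2K^2}\mathbb E\big[q(g)\|u(g)-u(X)\|_2^2\big]\le t\,\mathbb E\langle b,u(X)\rangle\le Ct^2RW+tr\sqrt{N\Pr(G_t^c)} .$$

The last step uses (11) on $G_t$ and the Cauchy–Schwarz inequality off it. Divide by $W$, and use $K^2t^2R\le\theta^2$ and $K^2t\le e^L$, to obtain (12). ∎

We now fix $c_0\le1/(4C_2)$. For each $t$ we introduce two auxiliary vectors.

- Given $X$, the coordinates of $b$ are independent. On $G_t$, couple them independently with the coordinates of a vector $b'$ using Lemma 1. Off $G_t$, let $b'$ be an independent copy of $b$.
- Given $X$, draw $g'$ from the conditional law of $g$, independently of $(b,b')$.

Then $(X,g')$ has the law of $(X,g)$. The vector $b'$ has the law of $b$ and is independent of $(X,g')$. In particular, the joint law of $(g',b')$ does not depend on $t$.

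## Appendix C
### Proof of Theorem 3, part 1

Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_V$. In Appendix B take

$$|u|^2=(1-K^{-2})\|u\|_*^2+K^{-2}\|u\|_2^2 .$$

Then $|u|\ge\|u\|_*\ge\|u\|_2/r_0$, so $r\le r_0$.

If $|u|=1$, there is an admissible vector $v$ with

$$u_jv_j\ge0\ \text{ for all }j,\qquad \langle u,v\rangle=1. \tag{13}$$

To see this, let $v^0$ be the vector of least Euclidean norm with $\|v^0\|_V\le1$ and $\langle u,v^0\rangle=\|u\|_*$. It satisfies $u_jv^0_j\ge0$. Put

$$v=(1-K^{-2})\|u\|_*\,v^0+K^{-2}u .$$

Then (13) holds, and $\|v\|_2\le|u|=1$ by the Cauchy–Schwarz inequality. Also $|v_j|\le\beta/K_j+1/K\le2\beta/K_j$.

**Proposition 1.** There is a function $D$ of the row $b$ such that $0\le D\le W-W^+$ and

$$\mathbb ED\ge\frac1{2(W+CH)},\qquad \mathbb ED^2\le\frac{CK^2}{(W+H)^2}.$$

*Proof.* Let $W'=W+C_3H$, where $C_3\ge\max\{1,C_2\}$ is fixed below. Until then, no constant depends on $C_3$. Put

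$$s=tW',\qquad S=TW',\qquad \alpha=KR/W' .$$

Thus $\theta=\alpha s$, $1/S=\alpha/c_0$ and $\alpha\beta=H/W'$. For large $L$ we have $S\le\sqrt N+C_3K\le e^{2L}$, and hence $Se^{-4L}\le C\alpha$. By (11),

$$|\langle m(X),u(X)\rangle|\le s(1+C_2\theta)\quad\text{on }G_t. \tag{14}$$

Let $\mathcal A=\{q(g')\ge W/2\}$. On $\mathcal A$, put $u=u(g')$, take $v$ from (13), and set

$$Y=-\langle b',v\rangle,\qquad Q=-\langle b',u\rangle .$$

Define

$$E_t=G_t\cap\mathcal A\cap\{Y>s\},\qquad \phi_t=\psi_t\Pr(E_t\mid g,b),\qquad D=\mathbb E_g\int_0^T(\phi_t+\bar\phi_t)\,dt .$$

By (10), $0\le D\le W-W^+$. By Lemma 2, $\Pr(E_t)\le p(s)$.

*The mean.* We have $\mathbb E\phi_t\ge\mathbb E[-\langle b,u(X)\rangle;E_t]$. Condition on $(X,g',b')$. Lemma 1(a) and (14) give

$$\mathbb E\phi_t\ge\mathbb E\big[-\langle b'+\zeta,u(X)\rangle-s-C_2\theta s;\ E_t\big].$$

Given $(X,g')$ on $G_t$, the coordinates of $b'+\zeta$ are independent and centered, with bounded variance. By (12) and the Cauchy–Schwarz inequality, replacing $u(X)$ by $u$ costs at most $C\theta\sqrt{p(s)}+Ce^{-4L}$. Removing $G_t$ from the term containing $Q-s$ costs at most $(K+1)\Pr(G_t^c)$. With (8), we obtain

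$$\mathbb E\phi_t\ge\mathbb E\big[Q-s;\ \mathcal A,\ Y>s\big]-\big|\mathbb E[\langle\zeta,u\rangle;E_t]\big|-C\theta\sqrt{p(s)}-Ce^{-4L}. \tag{15}$$

We integrate (15) over $s\in(0,S)$. The last two terms contribute at most $C\alpha\beta$.

For the second term, put $Y_j=Y+b_j'v_j$. Given $(X,g')$, it is independent of $b_j'$, and $\zeta_j$ is centered. Hence

$$\big|\mathbb E[\zeta_j1\{Y>s\}\mid X,g']\big|\le C\alpha s\;\mathbb E\big[(1+|b_j'|)\eta_j(b_j');\ s\text{ lies between }Y_j\text{ and }Y\ \big|\ g'\big].$$

The integral of $s$ over the positive points between $Y_j$ and $Y$ is at most $|b_j'v_j|(|Y_j|+|b_j'v_j|)$. Also $\mathbb E[|Y_j|\mid g']\le1$. So the right side integrates to at most

$$C\alpha|v_j|(1+K_j|v_j|)\le C\alpha\beta|v_j| .$$

By (13), $\sum_j|u_j||v_j|=1$. The second term of (15) therefore also contributes at most $C\alpha\beta$.

For the first term, let $\hat Y$ be $Y$ clipped to $[-S,S]$. Given $g'$ on $\mathcal A$, symmetry gives

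$$2\int_0^S\mathbb E[Q-s;\ Y>s]\,ds=\mathbb E\big[Q\hat Y-\tfrac12\hat Y^2\big]\ge\tfrac12-\big|\mathbb E[Q(Y-\hat Y)]\big|,$$

because $\mathbb E[QY]=1$ and $\mathbb E\hat Y^2\le1$. Write $Y-\hat Y=\chi(Y)$, where $|\chi'(y)|\le|y|/S$. Then

$$|\mathbb E[b_j'\chi(Y)]|=\big|\mathbb E[b_j'(\chi(Y)-\chi(Y_j))]\big|\le\frac{|v_j|}S\,\mathbb E\big[b_j'^2(|Y_j|+|b_j'v_j|)\big]\le C\alpha\beta|v_j| .$$

Summing against $|u_j|$ gives $|\mathbb E[Q(Y-\hat Y)]|\le C\alpha\beta$. Altogether,

$$W'\,\mathbb ED\ge\tfrac12\Pr(\mathcal A)-C_4H/W' .$$

The variance of $q(g)$ is at most $r^2\le2\pi W^2$. The Paley–Zygmund inequality gives $\Pr(\mathcal A)\ge1/30$, and Chebyshev's inequality gives $\Pr(\mathcal A)\ge1-2K/W$. Now fix $C_3\ge120C_4$. Then

$$W'\,\mathbb ED\ge\max\Big\{\frac1{120},\ \frac12-\frac{CH}W\Big\}.$$

Use the first bound when $W\le4CH$ and the second otherwise. This proves the claim for $\mathbb ED$.

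*The second moment.* By Jensen's inequality and (14),

$$\mathbb E\phi_t^2\le\mathbb E[\psi_t^2;E_t]\le2\,\mathbb E[\langle\tilde b,u(X)\rangle^2;E_t]+Cs^2p(s).$$

Condition on $(X,g')$ in $G_t\cap\mathcal A$. Tilt the independent pairs $(\tilde b_j,b_j')$ by $e^{\lambda Y}$, with $\lambda=1/(8\beta)$. The tilted law is again a product. Each normalizing factor is at least one, and their product is at most $C$.

Under the tilted law each $\tilde b_j$ has bounded variance, by Lemma 1(c). The tilted mean of $\langle\tilde b,u(X)\rangle$ is at most $Cr$ in absolute value, by the Cauchy–Schwarz inequality and Lemma 2. Thus $\mathbb E[\langle\tilde b,u(X)\rangle^2e^{\lambda Y}]\le Cr^2$, and so

$$(\mathbb E\phi_t^2)^{1/2}\le Cr_0e^{-s/32\beta}.$$

Minkowski's inequality now gives $(\mathbb ED^2)^{1/2}\le Cr_0\beta/W'=CK/W'$. ∎

*Completion of the proof.* Let $\Psi(W)=W^2+2C_5HW$ and

$$Z=\Psi(W)-\Psi(W-D)=2(W+C_5H)D-D^2 .$$

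Proposition 1 and $K\le H$ imply $\mathbb ED^2\le CH\,\mathbb ED$. For large $C_5$, it follows that

$$Z\ge0,\qquad \mathbb EZ\ge1,\qquad \mathbb EZ^2\le CK^2 .$$

Let $\mathcal C_i$ be the intersection of $\mathcal C$ with the kernel of the first $i$ rows, and let $W_i$ be its width. Define $Z_i$ as above from $\mathcal C_{i-1}$ and row $i$ if $\mathcal C_{i-1}\ne\{0\}$, and put $Z_i=1$ otherwise.

Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the conditional expectation of $e^{-\lambda Z_i}$ given the earlier rows is at most $e^{-\lambda+CK^2\lambda^2}$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\sum_{i\le M}Z_i\ge M-CK\sqrt{ML}. \tag{16}$$

If $\mathcal C_M\neq\{0\}$, telescoping gives $\sum_{i\le M}Z_i\le\Psi(W_0)$. The vector $g-\Pi(g)$ lies in the polar cone of $\mathcal C$. So, for $u\in\mathcal C$,

$$\langle g,u\rangle\le\langle\Pi(g),u\rangle\le\|\Pi(g)\|_V\,|u| .$$

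By (7) and (6), $W_0\le\sqrt\delta+2r_0$ and $\Psi(W_0)\le\delta+C\Delta$. Since $K\sqrt{\delta L}+K^2L\le\Delta$, this contradicts (16) once $M\ge\delta+C'\Delta$ with $C'$ large. ∎

## Appendix D
### Proof of Theorem 3, part 2

In Appendix B now take

$$|u|^2=\tfrac12\|u\|_2^2+\tfrac12\|u\|_V^2 .$$

Every $u\in U$ is admissible, so $r\le1$. Put $W_*=C_6HR^2$, with $C_6$ sufficiently large.

**Proposition 2.** If $W\ge W_*$, then $W-W^+=D'+D''$, where $D'$ and $D''$ are nonnegative functions of $b$ with

$$\mathbb ED'\le\frac1{2(W-C_7H)},\qquad \mathbb ED'^2\le\frac{C\beta^2}{W^2},\qquad D'\le\frac{C\beta^2L^2}W,\qquad \mathbb ED''\le Ce^{-9L}.$$

Here $C_7$ does not depend on $C_6$, and we take $W_*\ge2C_7H$.

*Proof.* Put

$$W'=W-C_2R\ge W/2,\qquad s=tW',\qquad S=16\beta R^2,\qquad T'=S/W',\qquad \alpha=KR/W' .$$

Then $T'\le T$ and $\theta=\alpha s$. Since $W\le\sqrt N$, we also have $Se^{-4L}\le C\alpha$.

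On $G_t$, (11) gives $\langle m(X),u(X)\rangle\ge s(1-2C_2\theta)\ge s/2$. With $Q=-\langle\tilde b,u(X)\rangle$, it follows that

$$\psi_t\le(Q-s+2C_2\theta s)_+\le Q\,1\{Q>s/2\}\quad\text{on }G_t. \tag{17}$$

Lemma 2 applies to $Q$ given $X$, by Lemma 1(c). Off $G_t$, use $\psi_t\le\|b\|_2$ and $\mathbb E\|b\|_2^4\le CN^2K^2$ to get $\mathbb E[\psi_t^2;G_t^c]\le Ce^{-8L}$. Hence

$$(\mathbb E\psi_t^2)^{1/2}\le Ce^{-s/32\beta}+Ce^{-4L}. \tag{18}$$

By Lemma 1(b), on $G_t$ we can write $Q=\hat Q+Q'$, where

$$\hat Q=\mathbb E[-\langle b',u(X)\rangle\mid X,b],\qquad \mathbb E[Q'^2\mid X]\le C\theta^2 .$$

Thus (17) gives

$$\psi_t\le(\hat Q-s)_++(|Q'|+2C_2\theta s)\,1\{Q>s/2\}.$$

Apply Jensen's inequality to the first term, and the Cauchy–Schwarz inequality and (8) to the second. This yields

$$\mathbb E\psi_t\le\mathbb E\big(-\langle b',u(X)\rangle-s\big)_++C\theta\sqrt{p(s)}+Ce^{-4L}.$$

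We may replace $u(X)$ by $u(g')$ here, with an error of the same form. This follows from the inequality $(a-s)_+\le(a'-s)_++|a-a'|1\{a>s\}$, Lemma 2, (12), and $\Pr(q(g)<W/2)\le e^{-W^2/8}\le e^{-8L}$.

The variable $Y=\langle b',u(g')\rangle$ is symmetric, its law does not depend on $t$, and $\mathbb EY^2\le1$. So $2\int_0^\infty\mathbb E(Y-s)_+\,ds\le1/2$. By (8),

$$\mathbb E\int_0^{T'}(\psi_t+\bar\psi_t)\,dt\le\frac1{W'}\Big(\frac12+\frac{CH}{W'}\Big)\le\frac1{2(W-C_7H)}. \tag{19}$$

Let $\mathcal E$ be the event that $\psi_{T'}=\bar\psi_{T'}=0$ and $|\langle b,u(g)\rangle|\le S$. By (17) and Lemma 2,

$$\Pr(\mathcal E^c)\le Ce^{-19L}+3p(S)\le Ce^{-19L}.$$

Put $d=q(g)-\inf_tq(g+tb)$, and define $D'=\mathbb E_g[d;\mathcal E]$ and $D''=\mathbb E_g[d;\mathcal E^c]$.

On $\mathcal E$, convexity places a minimizer in $[-T',T']$. So $d$ equals the integral in (10), and $d\le T'S$ by the subgradient inequality. The bounds on $D'$ now follow from (19), from (18) with Minkowski's inequality, and from $d\le T'S$. Finally $d\le\|g\|_2$, so $\mathbb ED''\le\sqrt{N\Pr(\mathcal E^c)}\le Ce^{-9L}$. ∎

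*Completion of the proof.* Define $\mathcal C_i$ and $W_i$ as in Appendix C, using the present norm. Let $\tau$ be the first $i\ge0$ with $W_i<W_*$, and let $\Psi(W)=(W-C_7H)^2$. For $1\le i\le\tau$, convexity gives

$$\Psi(W_{i-1})-\Psi(W_i)\le2(W_{i-1}-C_7H)(D_i'+D_i'').$$

The term containing $D_i'$ has conditional mean at most $1$ and conditional variance at most $C\beta^2$. It is bounded by $C\beta^2L^2$.

Freedman's inequality [20] states that martingale differences bounded above by $a$, with total conditional variance at most $\sigma^2$, have sum at most $\sigma\sqrt{2\ell}+a\ell$ except with probability $e^{-\ell}$. Apply it with $\ell=2L$ to the centered terms containing $D_i'$.

Since $M\le\delta\le N$, the sum of the terms containing $D_i''$ has mean at most $CN^{3/2}e^{-9L}$. By Markov's inequality, it exceeds $1$ with probability at most $e^{-2L}$.

Outside an event of probability $e^{-L}$, the inequality $\tau\le M$ therefore implies

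$$\Psi(W_0)\le M+C\big(\beta\sqrt{\delta L}+\beta^2L^3\big)+1+W_*^2\le M+C\Delta+CL^2\Delta^2/\delta. \tag{20}$$

Here we used $\Psi(W_\tau)\le W_*^2$ and (6).

On the other hand, $|u|\le\|u\|_V$. Testing with a multiple of $\Pi(g)$, when it is nonzero, gives

$$q(g)\ge\frac{\|\Pi(g)\|_2^2}{\|\Pi(g)\|_V}\ge2\|\Pi(g)\|_2-\|\Pi(g)\|_V .$$

By (7), $W_0\ge\sqrt\delta-4r_0$. The inequality $y^2\ge2y\sqrt\delta-\delta$ and (6) then give $\Psi(W_0)\ge\delta-C\Delta$. This contradicts (20) under the hypothesis of part 2 with a large constant. Hence $W_M\ge W_*>0$, and $\mathcal C_M\ne\{0\}$. ∎

## Appendix E
### Proofs of Theorem 1 and Corollaries 1 and 2

*Theorem 1.* Recovery succeeds exactly when $\boldsymbol\Lambda\mathcal D\cap\ker\tilde{\mathbf B}=\{0\}$. By (2), Theorem 3 applies to $\tilde{\mathbf B}$ with $K_j=4/\sqrt{\gamma_j}$. Part 1 follows by applying it to the closure of $\boldsymbol\Lambda\mathcal D$.

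For part 2, take increasing finitely generated subcones of $\boldsymbol\Lambda\mathcal D$ with dense union. Their projections converge pointwise and are dominated by $\|\mathbf g\|_2$. So their statistical dimensions and axes converge to $\delta$ and $\boldsymbol\mu$. After enlarging $C$, Theorem 3 applies to one of these subcones. ∎

*Corollary 1.* Let $\gamma_0=C_*\log N/(\varepsilon^2\delta)$, so that $1/N\le\gamma_0\le1$. We may take $L=3\log N$. Rule (4) gives $\gamma_{\min}\ge\gamma_0$ and $|\mu_j|/\sqrt{\gamma_j}\le\sqrt\delta$. Hence

$$\Delta\le2\sqrt{\delta L/\gamma_0}+L/\gamma_0\le C\varepsilon\delta/\sqrt{C_*},$$

and Theorem 1 applies when $C_*$ is large. The expected number of transmissions is $M\sum_j\gamma_j$, where $M\le3\delta$. For the last claim, use $\sum_j\mu_j^2\le\delta\le N$. ∎

*Corollary 2.* Let $\mathcal S$ be the support of $\mathbf c$. The descent cone of $\|\cdot\|_1$ at $\mathbf c$ is

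$$\{\mathbf u:\langle\mathrm{sgn}(\mathbf c),\mathbf u\rangle+\|\mathbf u_{\mathcal S^c}\|_1\le0\}.$$

It is invariant under sign changes outside $\mathcal S$, and under signed permutations of $\mathcal S$ that fix $\mathrm{sgn}(\mathbf c)$. Its axis is therefore a multiple of $\mathrm{sgn}(\mathbf c)$, and $\boldsymbol\mu$ is a multiple of $\mathbf w$. Since $\|\mathbf w\|_2^2=k$ and $\|\boldsymbol\mu\|_2^2\le\delta$, we get $\mu_j^2/\delta\le w_j^2/k$.

In particular, $|\mu_j|\le C|w_j|\sqrt{\log N}$. With $L=3\log N$,

$$\Delta\le C\sqrt{\frac{\delta\log N}\gamma}+C(1+\|\mathbf w\|_\infty)\frac{\log N}\gamma .$$

Part 1 follows from Theorem 1 and the arithmetic–geometric mean inequality. The hypothesis of part 2, with a large constant, gives $L\Delta\le c\varepsilon\delta$, so the failure statement of Theorem 1 applies.

For Table I, each point lies in the support of one Haar wavelet at each scale. So $\|\mathbf w\|_\infty\le N^{-1/2}+\sum_{l=1}^{\log_2N}2^{-l/2}\le1+\sqrt2$. The bound for random signs follows from Hoeffding's inequality and a union bound. The other bounds are immediate. ∎

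## Appendix F
### Proof of Theorem 2

Let $\mathbf b^l$ be column $l$ of $\tilde{\mathbf B}$. If $\mathbf x$ solves (1), linear programming duality gives a vector $\mathbf z$ with $\boldsymbol\Phi^T\tilde{\mathbf B}^T\mathbf z\in\partial\|\mathbf c\|_1$. That is,

$$\langle\mathbf b^j,\mathbf z\rangle=w_j\quad(j\le k),\qquad |\langle\mathbf b^l,\mathbf z\rangle|\le1\quad(l>k). \tag{21}$$

Put $a=\log N/(8\sqrt{2\gamma})$. Fix $\mathbf z\ne0$ and an index $i$ with $|z_i|=\|\mathbf z\|_\infty$. For $l>k$, the contribution of the other coordinates to $\langle\mathbf b^l,\mathbf z\rangle$ is symmetric and independent of $\tilde B_{il}$. Hence

$$\Pr\big(\langle\mathbf b^l,\mathbf z\rangle>a\|\mathbf z\|_\infty\big)\ge\frac\gamma4e^{-a\sqrt{2\gamma}}=\frac\gamma4N^{-1/8}=:p_0 .$$

We use the following bound from [21]. Consider a class of sets of VC dimension $d$ and $n\ge\max\{d,8/p_0\}$ independent, identically distributed samples. The probability that some set of measure at least $p_0$ contains no sample is at most $2(2en/d)^d\,2^{-p_0n/2}$.

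Apply this to the halfspaces of $\mathbb R^M$, for which $d=M+1$, and to the $n=N-k$ columns with $l>k$. Since $M\le\gamma N^{3/4}$, we have $p_0n\ge MN^{1/8}/8$. The bound is thus at most $1/N$ for large $N$.

Outside this event, every $\mathbf z\neq0$ satisfies $\max_{l>k}\langle\mathbf b^l,\mathbf z\rangle>a\|\mathbf z\|_\infty$. Then (21) forces $\|\mathbf z\|_\infty<1/a$, and so $\|\mathbf b^j\|_1\ge a|w_j|$. Finally, $\mathbb E\|\mathbf b^j\|_1=M\sqrt{\gamma_j/2}$, and Markov's inequality completes the proof. ∎
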